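# The Optimal Latency of Lossless Decoding with Many Draft Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical speculative decoding uses draft models of increasing cost to sample exactly from a large language model. Existing theory tunes particular hierarchical algorithms, but does not say how fast any algorithm can be. We answer this question up to universal constants. Let $\varepsilon(c)$ be the smallest per-token squared Hellinger error among models of cost at most $c$, and let $C$ be the cost of the target. The optimal worst-case latency for $n$ tokens is $\Theta(n\Lambda+C)$, where

$$\Lambda=\Big(\int_0^{C}\sqrt{\varepsilon(c)}\;d\sqrt c\Big)^2 .$$

The lower bound covers all adaptive algorithms, including those that verify draft trees. The matching algorithm needs no independence assumption, and its errors are measured only on the target's own text. A variant tunes itself while decoding. If excess log-loss decays like $1/c$, the algorithm takes $O(\log^2 C)$ time per token, while the best token-level hierarchy can need $\Omega(\sqrt C)$.

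## Introduction

A language model generates one token per forward pass, but it can score a whole proposed continuation in about the same time. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023a) exploits this by having a cheap model propose tokens for the target to check. Usually many cheap models are available, such as early exits, quantized copies and smaller members of the same family.

Mohri et al. (2025) arrange such models in a chain, in which each model checks the one below it token by token. They call this Hierarchical Speculative Decoding (HSD). Assuming independent, identically distributed (IID) acceptances, they find the fastest HSD configuration in polynomial time. This leaves open how much a pool of drafters can save when the decoder is not required to be HSD. They also ask how to adapt the hierarchy to the prompt online.

We show that the answer to the first question is the quantity $\Lambda$ above. Plot the Hellinger distance of the best available model against the square root of its cost. The area under this curve is, up to a constant, the square root of the optimal latency per token. Our contributions are the following.

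1. **An optimal algorithm.** In Sections 2 and 3 we give a lossless decoder with expected latency $O(n\Lambda+C)$ for arbitrary models. The constant does not depend on the number of models. When costlier models are more accurate, a self-tuning version attains the same rate on each prompt knowing only the costs.
2. **A matching lower bound.** In Section 4 we prove that every lossless decoder needs $\Omega(n\Lambda+C)$ in the worst case, for every cost–error curve. We also prove a bound within logarithmic factors on every calibrated pool with independent contexts.
3. **A separation.** Under power-law scaling, the optimum is polynomially smaller than the worst-case latency of every HSD configuration. At the critical exponent it is exponentially smaller.

## Related Work

**Hierarchical decoding.** Multi-stage drafting appears in Spector and Ré (2023), Chen et al. (2023b) and Sun et al. (2024). Wang et al. (2025) give conditions under which inserting a model into a chain helps, and Mohri et al. (2025) optimize over chains. These analyses concern a fixed family of algorithms. Liu et al. (2026) select among drafters online with no regret.

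**Verification and its limits.** We use the block verification rule of Sun et al. (2025). The rule is theirs, as is the idea of studying it conditionally on the final output. Anari et al. (2025) showed, in parallel sampling, that accepting whole sequences can be quadratically better than accepting tokens. Yin et al. (2024) bound token-level rejections by total variation. Pankratov and Alistarh (2026) and Pan (2026) find logarithmic returns to the size of a draft tree. These limits count target calls. To our knowledge, no earlier lower bound covers the total cost of arbitrary decoders with many drafters.

**Multilevel methods.** Squared sums of terms $\sqrt{\text{cost}\times\text{error}}$ are familiar from multilevel Monte Carlo (Giles, 2008). The trade-off between frequent checks and lost work is that of checkpointing (Young, 1974). Jacot (2026) applies multilevel ideas to approximate diffusion sampling. Our task is to produce one exact sample, and work discarded at one level must be redone at all levels below it.

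## 1 Background

Fix a prompt, a finite vocabulary $\mathcal V$ with at least two tokens, and an output length $n$. A *context* is a string of fewer than $n$ tokens. A *pool* consists of models $\mathcal M_0,\dots,\mathcal M_K$ with next-token distributions $q_i(\cdot\mid v)$ and costs $0<c_0\le\dots\le c_K$. The target is $p=q_K$, and $X=X_1\cdots X_n$ denotes a sample from it.

A *call* to $\mathcal M_i$ submits up to $B$ contexts and costs $c_i$. It *evaluates* every prefix $v$ of these contexts, returning $q_i(\cdot\mid v)$. We call $B$ the *width*. Width one is the cost model of Mohri et al. (2025), and larger widths allow draft trees with $B$ leaves.

A *decoder* is any randomized procedure that makes calls adaptively and outputs $n$ tokens. Its *latency* $T$ is the total cost of its calls. It is *lossless* if its output has the law of $X$ for every pool.

Write $H^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Numbers $\varepsilon_0,\dots,\varepsilon_K\in[0,1]$ with $\varepsilon_K=0$ are *error bounds* for a pool if

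$$\frac1n\,\mathbb E\sum_{t=1}^n H^2\big(p(\cdot\mid X_{<t}),\,q_i(\cdot\mid X_{<t})\big)\le\varepsilon_i\qquad\text{for all } i .$$

The distance $H$ is a metric, and $H^2\le \mathrm{TV}$ and $2H^2\le\mathrm{KL}$. So $\varepsilon_i$ may be taken to be one minus the average acceptance rate of $\mathcal M_i$ against the target. It may also be taken to be the excess log-loss of $\mathcal M_i$ per target token, capped at one.

We allow random pools, which model a random prompt. Errors and latencies are then also averaged over the pool. Finally, define

$$\varepsilon(c)=\min\big(\{1\}\cup\{\varepsilon_i:c_i\le c\}\big),\qquad \Lambda=\Big(\int_0^{c_K}\sqrt{\varepsilon(c)}\,\frac{dc}{2\sqrt c}\Big)^2 .$$

Note that $\Lambda\ge c_0$. Hidden constants are universal unless stated otherwise.

## 2 Hierarchical Block Decoding

This section describes and analyzes our algorithm, Hierarchical Block Decoding (HBD), when it uses all the models in order and $K\ge1$. Section 3 chooses the models and parameters.

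### 2.1 Motivation

We describe informally two obstacles to nesting block verification.

First, waste compounds. A fixed-length draft with total squared Hellinger error $\eta\ll1$ can be rejected with probability of order $\sqrt\eta$, and such losses multiply across levels. To reach $\Lambda$, a level should waste only an $O(\eta)$ fraction of its input. We therefore end each draft with a random *stop symbol* and verify that symbol like any token. The drafter stops more readily than the verifier. This gives the likelihood ratio an upward drift that absorbs its small fluctuations.

Second, a draft can leave the target's typical text, and nothing is assumed about the models there. We therefore raise the stopping rate wherever the lower models disagree. This bounds the expected cost of a draft from every context.

### 2.2 Preliminaries

The parameters are *periods* $\Delta_0,\dots,\Delta_K>0$ with $\Delta_{j+1}\ge4\Delta_j$. For a context $v$, put $h_0(v)=1$ and $h_j(v)=H^2(q_j(\cdot\mid v),q_{j-1}(\cdot\mid v))$. Define *stopping rates*

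$$\theta_0=\frac{\Delta_0}{\Delta_1},\qquad \theta_j(v)=\frac{\Delta_j}{\Delta_{j+1}}\big(\theta_{j-1}(v)+16h_j(v)\big)\quad(0<j<K),\qquad\theta_K=0. \tag{1}$$

Unrolling the recursion gives

$$\theta_{K-1}(v)+8h_K(v)\le\frac{16}{\Delta_K}\sum_{j=0}^K\Delta_jh_j(v). \tag{2}$$

The *stopped model* $\tilde q_j$ emits a token $x$ with probability $e^{-\theta_j(v)}q_j(x\mid v)$, and otherwise emits a new symbol $\bot$. After $n$ tokens it emits $\bot$ surely. A sample from it ends at the first $\bot$. Thus $\tilde q_K$ generates $X\bot$. Evaluating $\tilde q_j$ along a string takes one call to each of $\mathcal M_0,\dots,\mathcal M_j$.

### 2.3 Main algorithm

**Algorithm 1: $\mathrm{HBD}(j,v)$.**

1. If $j=0$, extend $v$ autoregressively from $\tilde q_0$ until $\bot$ appears, and return the result. Toss each stopping coin before calling $\mathcal M_0$, so that only tokens cost a call.
2. Otherwise, repeat the following *level-$j$ round* until $v$ ends in $\bot$, and then return $v$.
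   - Draw a draft $y\leftarrow\mathrm{HBD}(j-1,v)$.
   - Call $\mathcal M_0,\dots,\mathcal M_j$ along $y$.
   - Set $v\leftarrow\mathrm{Verify}(v,y;\tilde q_j,\tilde q_{j-1})$.

The decoder runs $\mathrm{HBD}(K,\emptyset)$ and deletes the final $\bot$. It has width one. The procedure Verify is block verification, written out in Appendix A.1. It adds at least one symbol to $v$, so the algorithm terminates.

The analysis uses a description of a round in which discarded drafts do not appear. Given stopped models $\tilde p$ and $\tilde q$, the *forward process* starts at $u=v$ with weight $w=1$ and repeats these steps.

- Draw $x\sim\tilde p(\cdot\mid u)$, put $r=\tilde q(x\mid u)/(w\,\tilde p(x\mid u))$, and append $x$ to $u$.
- If $x=\bot$, return $u$.
- Otherwise set $w\leftarrow\min(1,1/r)$. With probability $(1-r)_+$, *cut*, which means return $u$.

**Lemma 2.1.** *If $y$ is a sample from $\tilde q$ continuing $v$, then $\mathrm{Verify}(v,y;\tilde p,\tilde q)$ has the same law as the output of the forward process.*

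The proof is in Appendix A.1.

**Theorem 2.2 (Correctness).** *$\mathrm{HBD}(j,v)$ returns a sample from $\tilde q_j$ continuing $v$. In particular, HBD is lossless.*

*Proof.* The claim holds for $j=0$. If it holds for $j-1$, Lemma 2.1 lets us replace each level-$j$ round by the forward process. That process draws every symbol from $\tilde q_j$ given the past. ∎

### 2.4 Latency analysis

A cut occurs only when $r<1$, and then the new weight is $1$. So successive rounds form a single forward process that continues through its cuts. The number of rounds is the number of cuts plus one.

We count cuts with a potential $Y$. It equals the number of cuts so far plus the current weight, where the weight is set to zero when $\bot$ is drawn.

**Lemma 2.3.** *At a context, let $\tilde p=e^{-\theta'}p$ and $\tilde q=e^{-\theta}q$ on $\mathcal V$, for distributions $p,q$ and $\theta,\theta'\ge0$. For any weight $w\in(0,1]$, the expected change of $Y$ in one step is at most*

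$$e^{-\theta'}\big[(\theta-2\theta')_++8H^2(p,q)\big].$$

*Proof.* If a token with ratio $r$ is drawn, the cut indicator plus the new weight has mean

$$\Phi(r)=\begin{cases}2-r,&r\le1,\\ 1/r,&r\ge1.\end{cases}$$

We first show that for all $z>0$ and $s\ge0$,

$$D:=\Phi(zs)-\Phi(z)-z\Phi'(z)(s-1)\le4(\sqrt s-1)^2. \tag{3}$$

There are four cases.

- If $z\le1$ and $zs\le1$, then $D=0$.
- If $z\le1<zs$, then $D=zs+1/(zs)-2\le(s-1)^2/s$, and $s>1$.
- If $z>1$ and $zs\ge1$, then $D=(s-1)^2/(zs)\le (s-1)^2/\max(1,s)$.
- If $z>1>zs$, then $D=2-zs-(2-s)/z\le(\sqrt{2-s}-\sqrt s)^2$, by the AM–GM inequality.

The middle two cases give (3) because $(\sqrt s+1)^2\le4\max(1,s)$. The last gives (3) because $\sqrt s\le\sqrt{2-s}\le2-\sqrt s$.

Now write $r=zs$, with $z=e^{\theta'-\theta}/w$ and $s=q(x)/p(x)$. Let $\nu$ be the $q$-mass of $\{x:p(x)=0\}$. For $x\sim p$ we have $\mathbb E[s-1]=-\nu$ and $\mathbb E(\sqrt s-1)^2=2H^2(p,q)-\nu$. Since $-1\le z\Phi'(z)\le0$, inequality (3) gives

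$$\mathbb E\,\Phi(r)\le\Phi(z)+8H^2(p,q).$$

Next, $\Phi(z)=\max_{0\le a\le1}(2a-a^2z)$ and $a^2e^{-\theta}/w\ge2ae^{-\theta/2}-w$. Hence

$$e^{-\theta'}\Phi(z)\le w+2\big(e^{-\theta'}-e^{-\theta/2}\big)_+\le w+e^{-\theta'}(\theta-2\theta')_+ .$$

The expected change of $Y$ is $e^{-\theta'}\mathbb E\,\Phi(r)-w$, so the lemma follows. ∎

**Lemma 2.4.** *From any starting string, the expected cost of one level-$K$ round, including all recursive calls, is at most $\frac43\Delta_K\sum_jc_j/\Delta_j$.*

*Proof.* Fix $0<j<K$ and put $m=\Delta_{j+1}/\Delta_j\ge4$. By (1), $m\theta_j\ge\theta_{j-1}+16h_j$. This implies

$$(\theta_{j-1}-2\theta_j)_++8h_j\le(m-2)\theta_j .$$

Indeed, this is immediate if $\theta_{j-1}\ge2\theta_j$. Otherwise, use $8h_j\le m\theta_j/2\le(m-2)\theta_j$.

We have $\theta e^{-\theta}\le1-e^{-\theta}$. So by Lemma 2.3, each step raises $Y$ in expectation by at most $m-2$ times the probability of drawing $\bot$ at that step. The same is true at length $n$, where $Y$ can only decrease.

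The potential starts at $1$ and ends at the number of cuts, and exactly one $\bot$ is drawn. Thus $\mathrm{HBD}(j,v)$ makes at most $m-1$ cuts, and at most $m$ rounds, in expectation. Similarly, $\mathrm{HBD}(0,v)$ makes at most $1/(e^{\theta_0}-1)\le\Delta_1/\Delta_0$ calls in expectation. We count each of these calls as a level-$0$ round.

These bounds hold for every $v$, so they multiply. A level-$K$ round contains at most $\Delta_K/\Delta_j$ level-$j$ rounds in expectation. Model $\mathcal M_i$ is called at most once per round of level $j\ge i$, and $\sum_{j\ge i}1/\Delta_j\le\frac4{3\Delta_i}$. ∎

**Theorem 2.5 (Latency).** *Let $D_j=\mathbb E\sum_{t=1}^nh_j(X_{<t})$. For every pool, HBD satisfies*

$$\mathbb E\,T\le\frac43\Big(\sum_{j=0}^K\frac{c_j}{\Delta_j}\Big)\Big(2\Delta_K+16\sum_{j=0}^K\Delta_jD_j\Big).$$

*Proof.* At level $K$ the forward process generates $X\bot$. By Lemma 2.3 with $\theta'=0$, the expected number of rounds is at most $2+\mathbb E\sum_t(\theta_{K-1}+8h_K)(X_{<t})$. Apply (2), and bound the conditional expected cost of each round by Lemma 2.4. ∎

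## 3 Optimization of Hierarchies

### 3.1 Known errors

No search over subsets is needed. Put $J=\lfloor\log_{16}(c_K/c_0)\rfloor$. If $J=0$, plain autoregressive decoding costs $nc_K\le16n\Lambda$, so assume $J\ge1$.

Define budgets $\bar c_j=c_K/16^{J-j}$ for $0\le j\le J$. Level $J$ is the target. Each level $j<J$ is a model with the smallest error bound among those of cost at most $\bar c_j$, with repetitions allowed. In this section $h_j$ and $D_j$ refer to this hierarchy.

Let $\eta_j=\varepsilon(\bar c_j/16)$. This sequence is nonincreasing, and $\eta_0=1$. For $j\ge1$, levels $j-1$ and $j$ both have error at most $\eta_j$. The triangle inequality for $H$ therefore gives

$$D_j\le4n\eta_j\qquad(0\le j\le J). \tag{4}$$

The intervals $(\bar c_j/256,\bar c_j/16]$ are disjoint. On the $j$th one, $\varepsilon(c)\ge\eta_j$ and $\sqrt c$ increases by $\frac3{16}\sqrt{\bar c_j}$. Hence

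$$\sum_{j=0}^J\sqrt{\bar c_j\eta_j}\le\frac{16}3\sqrt\Lambda. \tag{5}$$

**Theorem 3.1.** *Put $d_j=1+n\eta_j$ and $\Delta_j=\sqrt{\bar c_j/d_j}$. On every pool with the given error bounds, HBD has expected latency $O(n\Lambda+c_K)$.*

*Proof.* Since $d_j$ is nonincreasing, $\Delta_{j+1}\ge4\Delta_j$. Let $S=\sum_j\sqrt{\bar c_jd_j}$. In Theorem 2.5 the first bracket is at most $S$. The second is at most $66S$, by (4) and $\Delta_J\le S$. So $\mathbb E\,T\le88S^2$. By (5), $S\le\frac{16}3\sqrt{n\Lambda}+\frac43\sqrt{c_K}$. ∎

### 3.2 Unknown errors

The decoder sees every $h_j$ along the text it has produced. It can therefore replace $d_j$ by a running total and reset the periods after each top-level round. This is the square-root schedule used for adaptive step sizes (Duchi et al., 2011).

**Theorem 3.2 (Self-tuning).** *There is a lossless decoder of width one, given only the costs, with the following guarantee. For every pool and all error bounds $\varepsilon_0\ge\dots\ge\varepsilon_K$ that the pool satisfies,*

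$$\mathbb E\,T=O\big(n\Lambda+c_K\log^2(2c_K/c_0)\big).$$

The guarantee applies to each prompt with that prompt's own errors. The proof is in Appendix A.2.

## 4 Lower Bounds

### 4.1 All decoders

Call a string *valid* if the target generates it, or an extension of it, with positive probability. The next theorem needs only valid output, so it also applies to samplers that are accurate in total variation.

**Theorem 4.1.** *Fix any $n$, $B$, costs and error bounds. There are two random pools with these error bounds on which every width-$B$ decoder whose output is valid with probability $\pi$ satisfies*

$$\mathbb E\,T\ge\frac{\pi\lambda}{96}\,n\Lambda-c_K .$$

*(a) In the first pool, $\lambda=1/(1+\ln2B)$. Acceptance rates are the same at all contexts, and at every context both $\mathrm{KL}(p\,\|\,q_i)$ and $\mathrm{TV}(p,q_i)$ are at most $\varepsilon_i$.*

*(b) In the second pool, $\lambda=1/2$. Every next-token distribution is a point mass, and $|\mathcal V|=10B$.*

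The proof is in Appendix A.3. A call that builds on many unchecked tokens is exponentially unlikely to stay valid. We can therefore weight each call exponentially in the amount of unchecked valid text it covers, and change the expected cost by only a constant factor. A deterministic inequality then bounds the weighted cost of any sequence of calls.

**Corollary 4.2 (Optimal latency).** *For all $n$, $B$, costs and error bounds, the smallest worst-case expected latency of a lossless width-$B$ decoder is $\Theta(n\Lambda+c_K)$.*

*Proof.* A lossless decoder must evaluate $\mathcal M_K$ at every context along its output. Otherwise we could change the target at an unevaluated context to make that output impossible, without affecting the run. So $T\ge c_K$. Combine this with Theorems 4.1(b) and 3.1. ∎

The same conclusion holds if errors are specified by acceptance rates, since $H^2=\mathrm{TV}$ for point masses. By part (a), it also holds at bounded width if they are specified by excess log-loss.

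**Remark (bounded passes).** Suppose one call can evaluate at most $W$ contexts that are new to that model. The optimum becomes $\Theta(n\Lambda+c_K(1+n/W))$. The proof above gives the extra lower bound. For the upper bound, add $1/W$ to the right-hand sides in (1) for $j<K$. The round counts in Lemma 2.4 still hold, and each draft needs at most two calls per model in expectation. Theorem 2.5 then holds up to a factor of two with $D_j+n/W$ in place of $D_j$. Take $d_j=1+n\eta_j+n/W$.

### 4.2 Calibrated pools

The bound is nearly tight well beyond these two constructions. Call a random pool *calibrated* if the tuples $(q_0(\cdot\mid v),\dots,q_K(\cdot\mid v))$ are independent across contexts, and

$$\mathbb E\big[p(\cdot\mid v)\,\big|\,q_0(\cdot\mid v),\dots,q_i(\cdot\mid v)\big]=q_i(\cdot\mid v)\qquad\text{for all } i,v.$$

Let $q_{-1}(\cdot\mid v)=\mathbb E\,p(\cdot\mid v)$ be the prediction available without any call.

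**Theorem 4.3.** *Let $\varepsilon_{-1},\dots,\varepsilon_K$ be the exact errors of $q_{-1},\dots,q_K$ in a calibrated pool. Every lossless width-$B$ decoder satisfies*

$$\mathbb E\,T\ge\frac{\varepsilon_{-1}\,n\Lambda}{6\,(1+\ln2B)\,\big(1+\frac14\ln(c_K/c_0)\big)}-c_K .$$

The proof is in Appendix A.4. When the text cannot be predicted without a model, meaning $\varepsilon_{-1}=\Omega(1)$, HBD is thus within logarithmic factors of the best decoder for that pool.

### 4.3 Example: scaling laws

Let $c_i=2^i$ and $C=c_K$, and let $\varepsilon_i=c_i^{-\beta}$ for $i<K$. The table gives the worst-case latency per token as $n\to\infty$, with constants depending on $\beta$.

| Exponent | One drafter, any verifier | HSD, best configuration | HBD (optimal) |
|---|---|---|---|
| $0<\beta<1$ | $\Theta(C^{1/(1+\beta)})$ | $\Omega(C^{1-\beta/2})$ | $\Theta(C^{1-\beta})$ |
| $\beta=1$ | $\Theta(\sqrt C)$ | $\Omega(\sqrt C)$ | $\Theta(\log^2C)$ |
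| $1<\beta<2$ | $\Theta(C^{1/(1+\beta)})$ | $\Omega(C^{1-\beta/2})$ | $\Theta(1)$ |

The last column follows from Corollary 4.2 by evaluating the integral. With a single drafter of cost $c$, we have $\Lambda=\Theta(c+Cc^{-\beta})$, and minimizing over $c$ gives the one-drafter column.

For HSD, let the target emit fair bits and let $q_i(1\mid v)=\frac12+\frac14\sqrt{\varepsilon_i}$. Then $\mathrm{KL}(p\,\|\,q_i)=-\frac12\ln(1-\varepsilon_i/4)\le\varepsilon_i$. Whichever model drafts for the target, each token it examines is rejected with probability at least $C^{-\beta/2}/4$. A target call therefore yields at most $4C^{\beta/2}$ tokens in expectation. Acceptances in this pool are IID, so the separation holds under the assumptions of Mohri et al. (2025).

## 5 Conclusion

The cost–error curve of a pool determines the optimal worst-case latency of lossless decoding up to a universal constant. Nested block verification with verified stop symbols attains it. Token-level hierarchies can miss it by a polynomial factor in the target's cost.

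Our results are theoretical. The constants are large, we have run no experiments, and we do not claim a wall-clock gain at present model sizes. The cost model also runs calls one at a time. Sharp constants, and the optimum when models run concurrently, remain open.

## Appendix A: Proofs

### A.1 Verification algorithm and proof of Lemma 2.1

**Algorithm 2: $\mathrm{Verify}(v,y;\tilde p,\tilde q)$** (Sun et al., 2025). Write $y=vy_1\cdots y_m$ with $y_m=\bot$, and put $v_t=vy_1\cdots y_t$.

1. Set $w_0=1$ and $w_t=\min\big(1,\;w_{t-1}\,\tilde p(y_t\mid v_{t-1})/\tilde q(y_t\mid v_{t-1})\big)$.
2. With probability $w_m$, return $y$.
3. For $t=m-1,\dots,0$, put $f_t=1-\sum_x\min\big(\tilde q(x\mid v_t),\,w_t\tilde p(x\mid v_t)\big)$. Choose at most one symbol, taking $x$ with probability $\big(w_t\tilde p(x\mid v_t)-\tilde q(x\mid v_t)\big)_+/f_t$. If $x$ is chosen, return $v_tx$.

The numerators in step 3 sum to $f_t-(1-w_t)$. So the probabilities sum to at most one, with equality at $t=0$. The proof below shows that an index with $f_t=0$ is almost surely not reached.

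*Proof of Lemma 2.1.* Start at any string $u$ with any initial weight $w\in[0,1]$. Draw a draft from $\tilde q$ and run Algorithm 2, which may now finish without returning. Let $F_{u,w}$ be the output law of the forward process from $(u,w)$, taken to be the point mass at $u$ if $u$ ends in $\bot$.

We claim that the algorithm returns each string $z$ with probability $wF_{u,w}(z)$, read as zero if $w=0$. The proof is by backward induction on $|u|$. If $u$ ends in $\bot$, the claim is step 2.

Otherwise, omit the conditioning on $u$ from the notation. The first draft symbol is $x$ with probability $\tilde q(x)$, and the next weight is then $w_x=\min(1,w\tilde p(x)/\tilde q(x))$. By induction, the probability of drafting $x$ and returning $z$ before the backward pass reaches $u$ is

$$\tilde q(x)\,w_x\,F_{ux,w_x}(z)=\min\big(\tilde q(x),w\tilde p(x)\big)\,F_{ux,w_x}(z).$$

Summing over $x$ and $z$ shows that the pass reaches $u$ with probability $f_0$. So it returns $ux$ at that stage with overall probability $(w\tilde p(x)-\tilde q(x))_+$. With $r_x=\tilde q(x)/(w\tilde p(x))$, the total probability of $z$ is

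$$w\sum_{x:\,\tilde p(x)>0}\tilde p(x)\Big[\min(1,r_x)\,F_{ux,w_x}(z)+(1-r_x)_+\mathbf 1\{z=ux\}\Big]=wF_{u,w}(z).$$

Taking $(u,w)=(v,1)$ proves the lemma. ∎

### A.2 Proof of Theorem 3.2

The error bounds are nonincreasing, so the hierarchy of Section 3.1 can be chosen from the costs alone. Level $j$ is the model of highest index with cost at most $\bar c_j$. As before, we may assume $J\ge1$.

Put $g_j=\max_{l\ge j}h_l$. When the output so far is $v$, define

$$d_j=\frac{c_K}{\bar c_j}+\sum_{t=1}^{|v|}g_j(v_{<t}),\qquad\Delta_j=\sqrt{\bar c_j/d_j},\qquad S=\sum_{j=0}^J\sqrt{\bar c_jd_j},$$

where $|v|$ counts tokens only. These values are known from earlier top-level rounds. Since $d_j$ is nonincreasing in $j$, we have $\Delta_{j+1}\ge4\Delta_j$. Run the next top-level round with these periods. Lemma 2.1 applies to each round separately, so the decoder is lossless.

Fix a round and condition on the past. By Lemma 2.4, its expected cost is at most $\frac43S\Delta_J$. Let $\delta_j$ be the increase in $d_j$ caused by the round, let $S'$ be the new value of $S$, and put

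$$Z=\frac{16}{\Delta_J}\sum_j\Delta_j\delta_j .$$

**A round makes progress.** Represent the round by the forward process. Then $Z$ is a sum of terms, one for each context at which a token is drawn. By Lemma 2.3 and (2), each term bounds the expected increase of $Y$ at its context.

Halt the process just before any step whose term would take the running sum above $1$. The final value of $Y$ then has mean at most $1+\mathbb E\min(1,Z)$. It is nonnegative, and it equals $2$ if $Z\le1$ and the round is not the last. Since $\mathbb P(Z>1)\le\mathbb E\min(1,Z)$, we get

$$1\le3\,\mathbb E\min(1,Z)+2\,\mathbb P(\text{last round}). \tag{6}$$

**Progress increases $S$.** We have $\sqrt{1+x}-1\ge\frac13\min(1,x)$ for $x\ge0$, and $\sqrt{\bar c_jd_j}\ge\sqrt{c_K}\ge\Delta_J$. Therefore

$$S'-S\ge\frac13\sum_j\min\big(\sqrt{\bar c_jd_j},\,\Delta_j\delta_j\big)\ge\frac{\Delta_J}{48}\min(1,Z).$$

Multiply (6) by $S\Delta_J$, and use $\Delta_J\le S$ and $2S(S'-S)\le S'^2-S^2$. This gives

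$$S\Delta_J\le72\,\mathbb E[S'^2-S^2]+2S^2\,\mathbb P(\text{last round}).$$

**Summing over rounds.** Let $S_*$ be the final value of $S$. The last display telescopes to $\mathbb E\,T\le\frac43\cdot74\,\mathbb E S_*^2$. By (4), the final $d_j$ has mean at most $c_K/\bar c_j+4n\sum_{l\ge j}\eta_l$. Minkowski's inequality now yields

$$\sqrt{\mathbb E S_*^2}\le(J+1)\sqrt{c_K}+2\sqrt n\sum_{j\le l}\sqrt{\bar c_j\eta_l}\le(J+1)\sqrt{c_K}+\frac83\sqrt n\sum_l\sqrt{\bar c_l\eta_l}.$$

Inequality (5) completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Step 1: rounding.** Assign to $\mathcal M_i$ the value $\varepsilon(c_i)\le\varepsilon_i$, rounded down to a power of $1/4$, with zero left unchanged. List the distinct values below one as $\rho_0>\dots>\rho_L=0$, and put $\rho_{-1}=1$. A model with value $\rho_j$ has *class* $j$. The target has class $L$.

For $j\ge0$, let $a_j$ be the least cost in class $j$, and put $a_{-1}=0$. Define

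$$\gamma_j=\ln(1+\rho_j),\qquad e_j=\gamma_{j-1}-\gamma_j,\qquad b_j=a_j-a_{j-1}.$$

Then $e_j\ge\frac12(\rho_{j-1}-\rho_j)\ge\frac38\rho_{j-1}$ and $\sqrt{b_j}\ge\sqrt{a_j}-\sqrt{a_{j-1}}$. Also, $\varepsilon(c)\le4\rho_{j-1}$ on $[a_{j-1},a_j)$, and $\varepsilon(c)=0$ for $c\ge a_L$. Hence

$$\Big(\sum_{j=0}^L\sqrt{b_je_j}\Big)^2\ge\frac3{32}\Lambda. \tag{7}$$

**Step 2: the pools.** Both are drawn independently at each context $v$.

*(a)* Choose a positive integer $s$ such that every $s\rho_j$ is an integer. Let $V_{-1}(v)=\mathcal V$ have size $2s$. Let $V_j(v)$ be a uniformly random subset of $V_{j-1}(v)$ of size $s(1+\rho_j)$. Models of class $j$ are uniform on $V_j(v)$. Their KL and TV errors are $\gamma_j$ and $\rho_j/(1+\rho_j)$, and both are at most $\rho_j$.

*(b)* Let $|\mathcal V|=10B$, and let $x_{-1}(v)$ be a fixed token. With probability $e^{-e_j}$ set $x_j(v)=x_{j-1}(v)$, and otherwise *redraw* $x_j(v)$ uniformly. Models of class $j$ output $x_j(v)$ surely. The context $X_{<t}$ is determined by the variables at its proper prefixes. So the error of class $j$ is at most $1-e^{-\gamma_j}\le\rho_j$.

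We help the decoder by letting a call of class $j$ reveal all variables of classes at most $j$ at the contexts it evaluates. We also append a final target call on the output, which adds $c_K$ to the cost.

**Step 3: exposure.** Just before a call, let $\ell(v)$ be the highest class that has evaluated $v$, or $-1$ if there is none. The *exposure* of a context $u$ is the sum of $\gamma_{\ell(v)}$ over all prefixes $v$ of $u$, including $u$. Let $G$ be the largest exposure of a valid context evaluated by the call. We claim that, given the decoder's view and its choice of call,

$$\mathbb E\,e^{\lambda G}\le4. \tag{8}$$

Under this conditioning, the unrevealed variables remain independent across contexts and follow the transition rules of Step 2. Note also that every $\gamma_j\le\ln2$.

*In pool (a)*, fix a submitted string. Its token after $v$ lies in $V_L(v)$ with probability at most $e^{-\gamma_{\ell(v)}}$, independently over $v$. Consider its shortest prefix with exposure above $g+\ln2$, if there is one. The proper prefixes contribute more than $g$, so this prefix is valid with probability at most $e^{-g}$.

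A union bound over the $B$ strings shows that $G$ is stochastically dominated by $\ln2B+E$, where $E$ is a standard exponential variable. Since $\lambda<0.6$, we obtain

$$\mathbb E\,e^{\lambda G}\le\frac{(2B)^\lambda}{1-\lambda}=\frac{e^{1-\lambda}}{1-\lambda}<4 .$$

*In pool (b)*, the valid contexts form one path. Follow it for as long as the call evaluates it. At $v$, with probability $e^{-\gamma_{\ell(v)}}$, no class above $\ell(v)$ redraws. Otherwise we end the current *phase*.

Given the past, the exposure collected in a phase is dominated by $\ln2+E$, and $\mathbb E\,e^{(\ln2+E)/2}=2\sqrt2$. After a redraw, the next token is uniform and independent of the past. So the call evaluates the next context with probability at most $B/|\mathcal V|=1/10$. Summing over the number of phases gives

$$\mathbb E\,e^{G/2}\le\sum_{k\ge1}10^{-(k-1)}(2\sqrt2)^k<4 .$$

This proves (8). Write $\mathrm{cost}_k$ and $G_k$ for the values at the $k$th call. Summing (8) over calls gives

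$$\mathbb E\sum_k\mathrm{cost}_k\,e^{\lambda G_k}\le4(\mathbb E\,T+c_K). \tag{9}$$

**Step 4: a bound for every sequence of calls.** Suppose the output $x$ is valid, and identify position $t\in\{1,\dots,n\}$ with the context $x_{<t}$. For $j\ge0$, let $k_j(t)$ be the first call of class at least $j$ that evaluates position $t$.

Each call evaluates an initial segment of positions. So for each $j$, the level sets of $k_j$ partition the positions into intervals. Let $I_j(t)$ be the interval containing $t$, and let $r_j(t)\ge1$ be the rank of $t$ within it.

If $l\ge j$, then $k_l(t)\ge k_j(t)$. So just before call $k_j(t)$, none of the first $r_l(t)$ positions of $I_l(t)$ has been evaluated by class $l$ or higher. Since $\gamma_i=\sum_{l>i}e_l$, it follows that

$$G_{k_j(t)}\ge\Gamma_j(t):=\sum_{l\ge j}e_l\,r_l(t).$$

A call of class $i$ costs at least $\sum_{j=0}^ib_j$. Spread each share $b_j$ evenly over the call's interval in the $j$th partition, if it has one. This gives

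$$\sum_k\mathrm{cost}_k\,e^{\lambda G_k}\ge\sum_{t=1}^n\sum_{j=0}^L\frac{b_j}{|I_j(t)|}\,e^{\lambda\Gamma_j(t)} .$$

For fixed $t$ we have $e_jr_j=\Gamma_j-\Gamma_{j+1}$, with $\Gamma_{L+1}=0$. Thus $\sum_je_jr_je^{-\lambda\Gamma_j}\le\int_0^\infty e^{-\lambda g}\,dg=1/\lambda$. By Cauchy–Schwarz, the inner sum above is at least

$$\lambda\Big(\sum_j\sqrt{b_je_j}\,\sqrt{r_j(t)/|I_j(t)|}\Big)^2 .$$

On any interval $I$, the average of $\sqrt{r/|I|}$ over $r=1,\dots,|I|$ is at least $\int_0^1\sqrt u\,du=\frac23$. Jensen's inequality over $t$, followed by (7), now gives

$$\sum_k\mathrm{cost}_k\,e^{\lambda G_k}\ge\lambda n\cdot\frac49\cdot\frac3{32}\Lambda=\frac{\lambda n\Lambda}{24}.$$

This holds with probability at least $\pi$. Combining it with (9) proves the theorem. ∎

### A.4 Proof of Theorem 4.3

Fix $i\in\{-1,\dots,K-1\}$, and let $N_i$ count the calls to models of index above $i$. Condition on $q_0,\dots,q_i$ at all contexts, and append a final target call on the output. Define

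$$\psi(v,x)=\ln\frac{2p(x\mid v)}{p(x\mid v)+q_i(x\mid v)}\le\ln2,$$

with $\psi=-\infty$ when $p(x\mid v)=0$.

Call $v$ *fresh* if no model of index above $i$ has evaluated it. For fresh $v$ and any $x$, calibration and Jensen's inequality give $\mathbb E\,e^{\psi(v,x)}\le1$, given the decoder's view.

Along a submitted string, the fresh contexts form a final stretch. The partial products of $e^\psi$ along this stretch form a nonnegative supermartingale. By the maximal inequality and a union bound, the largest partial sum of $\psi$ over the $B$ strings of a call has mean at most $1+\ln B$.

Now assign each output context to the call that evaluated it while it was fresh. The contexts assigned to one call form an initial part of one of its stretches. At all of them except possibly the last, the output token is the submitted token. The last contributes at most $\ln2$. By losslessness, we may write $X$ for the output, and

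$$\mathbb E\sum_t\psi(X_{<t},X_t)\le(1+\ln2B)(\mathbb E N_i+1).$$

The left side is the expected sum of $\mathrm{KL}(p\,\|\,m)$ along $X$, where $m=(p+q_i)/2$. Pointwise, $\sqrt m\le(\sqrt p+\sqrt{q_i})/\sqrt2$, which implies $|\sqrt p-\sqrt m|\ge|\sqrt p-\sqrt{q_i}|/(2+\sqrt2)$. Hence $\mathrm{KL}(p\,\|\,m)\ge2H^2(p,m)\ge H^2(p,q_i)/6$, and

$$\mathbb E N_i\ge\frac{n\varepsilon_i}{6(1+\ln2B)}-1 .$$

With $c_{-1}=0$, we have $T=\sum_{i=-1}^{K-1}(c_{i+1}-c_i)N_i$. Also, $\sum_i(c_{i+1}-c_i)\varepsilon_i\ge\varepsilon_{-1}\int_0^{c_K}\varepsilon(c)\,dc$. Finally, Cauchy–Schwarz gives

$$\Lambda=\Big(\sqrt{c_0}+\int_{c_0}^{c_K}\frac{\sqrt{\varepsilon(c)}}{2\sqrt c}\,dc\Big)^2\le\Big(1+\frac14\ln\frac{c_K}{c_0}\Big)\int_0^{c_K}\varepsilon(c)\,dc .$$

Combining these three facts with the bound on $\mathbb E N_i$ proves the theorem. ∎
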